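\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[margin=1.2in]{geometry}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\RA}[1]{#1^{\forall}_{\Delta}}
\newcommand{\RE}[1]{#1^{\exists}_{\Delta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IR}{\mathbb{IR}}
\newcommand{\RB}{\forall\mathbb{R}\exists\mathbb{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A complete characterization of AE solvability\\ of interval linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'{\i}k characterized forall-exists (AE) solvability of interval linear systems in which no existential interval multiplies a free variable, and left the general case open. We give a necessary and sufficient condition for all systems. It consists of explicit nonlinear inequalities and can be written with $O(2^r)$ unknowns, where $r$ is the number of constraints. Hence AE solvability is polynomially decidable for fixed $r$. The order $2^r$ is optimal among conditions whose size is a polynomial of fixed degree in the number of variables. Under the exponential time hypothesis, it is also optimal as the exponent of the running time. Further, no finite family of polynomial-size linear systems with coefficients affine in the data characterizes AE solvability. Finally, we determine the complexity of the problem for every choice of the blocks that may contain universal and existential intervals.
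\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In a linear model with interval data, some coefficients are disturbances and others can be adjusted in response. This leads to $\forall\exists$-quantification of the intervals \cite{Pop2012,Sha2002}. If the solution may also be chosen after the disturbances are known, one obtains AE solvability, introduced by Hlad\'{\i}k \cite{Hla2015}. It includes the classical weak and strong solvability \cite{Fie2006,Hla2013}.

The paper \cite{Hla2015} characterizes AE solvability for a sub-class of systems, gives a sufficient condition for the others, and poses a complete characterization as an open problem. Farkas-type conditions were then studied by Li and Xia \cite{LiXia2017}. We know their paper only at second hand, and claim no novelty for the dual form of Hlad\'{\i}k's theorem in Section~\ref{ssSpecial}. The related AE regularity is reduced in \cite{Hla2017} to a system that still contains the universal parameters. Two-stage robust feasibility with a certain recourse matrix was recently classified by complexity in \cite{Poss2026}. In our problem the matrix is uncertain.

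\paragraph*{Notation.}
An interval matrix $\iv{A}\in\IR^{m\times n}$ has midpoint $A_c$ and radius $A_\Delta$. Each entry is either universal or existential, and we split $A_\Delta=\RA{A}+\RE{A}$ accordingly. Inequalities, absolute values and signs are entrywise, with $\sgn(0)=1$. We write $A_j$ for the $j$th column, $A_{I,J}$ for a submatrix, and $e$ for the vector of ones. Constants in $O_r(\cdot)$ may depend on $r$. In algorithmic statements the data are rational and $\ell$ is the input length.

\paragraph*{Solvability concepts.}
We consider the general interval system
\begin{align}\label{sys}
\iv{A}x+\iv{B}y=\iv{a},\quad \iv{C}x+\iv{D}y\leq\iv{b},\quad x\geq0,
\end{align}
with $x\in\R^n$, $y\in\R^{n'}$, $m$ equations and $m'$ inequalities. Its number of \emph{constraints} is $r:=m+m'\geq1$; sign restrictions are not counted. Put
$$
\iv{M}:=\begin{pmatrix}\iv{A}\\ \iv{C}\end{pmatrix},\quad
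\iv{N}:=\begin{pmatrix}\iv{B}\\ \iv{D}\end{pmatrix},\quad
\iv{h}:=\begin{pmatrix}\iv{a}\\ \iv{b}\end{pmatrix},\quad
J^\exists:=\{j;\ (\RE{N})_j\neq0\}.
$$
A \emph{$\forall$-realization} is a triple $(M,N,h)$ with $|M-M_c|\leq\RA{M}$, $|N-N_c|\leq\RA{N}$ and $|h-h_c|\leq\RA{h}$. It is \emph{feasible} if the existential entries can then be chosen in their intervals so that the resulting real system has a solution. The system \eqref{sys} is \emph{AE solvable} if every $\forall$-realization is feasible.

By the theorems of Oettli--Prager and Gerlach (see \cite{Fie2006,Hla2013}), $(M,N,h)$ is feasible if and only if some $x\geq0$ and $y$ satisfy
\begin{align}\label{op}
\varepsilon(Mx+Ny-h)_i\leq(\RE{M}x+\RE{N}|y|+\RE{h})_i,\qquad i=1,\dots,r,
\end{align}
for both $\varepsilon=\pm1$ if $i\leq m$, and for $\varepsilon=1$ if $i>m$. The known characterization reads as follows.

\begin{theorem}[\cite{Hla2015}]\label{thmHla}
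Let $J^\exists=\emptyset$. Then \eqref{sys} is AE solvable if and only if for each $s\in\{\pm1\}^m$ there are $x,y^1,y^2\geq0$ with
\begin{align*}
\big|A_cx+B_c(y^1-y^2)-a_c+\diag(s)\big(\RA{A}x+\RA{B}(y^1+y^2)+\RA{a}\big)\big|&\leq\RE{A}x+\RE{a},\\
C_cx+D_c(y^1-y^2)-b_c+\RA{C}x+\RA{D}(y^1+y^2)+\RA{b}&\leq\RE{C}x+\RE{b}.
\end{align*}
\end{theorem}

\paragraph*{Goal.}
Our main result, Theorem~\ref{thmMain} in Section~\ref{sGen}, removes the assumption $J^\exists=\emptyset$. Some characterization must exist by Tarski's quantifier elimination. The point is that ours is explicit, and that its number of unknowns is bounded in terms of $r$ alone, however many variables and intervals there are. Section~\ref{sLow} shows that the order of this number is optimal, and that a condition in the form of Theorem~\ref{thmHla} cannot exist in general. Section~\ref{sCompl} determines the computational complexity.

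%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{AE solvability for the general case}\label{sGen}

\subsection{Description}

The system \eqref{op} is linear in each orthant, so its infeasibility is certified by $2^{|J^\exists|}$ Farkas multipliers. They are coupled through the $\forall$-realization, like the kernel vectors in \cite[Theorem~4]{Hla2017}. We first show that $2^{r-1}$ multipliers always suffice.

\begin{lemma}\label{lmmFew}
Let $(M,N,h)$ be an infeasible $\forall$-realization, and let $I$ be an inclusion-minimal set of rows of \eqref{op} having no solution with $x\geq0$. Put
$$J:=\{j;\ (\RE{N})_{ij}>0\text{ for some }i\in I\}.$$
Then the columns of $N_{I,J}$ are linearly independent, and $|J|<|I|$.
\end{lemma}

\begin{proof}
Suppose that $d\neq0$ vanishes outside $J$ and $(Nd)_I=0$. By the definition of $J$, there is $i\in I$ with $(\RE{N}|d|)_i>0$. Take a solution $(x,y)$ of the rows $I\setminus\{i\}$, replace $y$ by $y+td$, and let $t\to\infty$. The left-hand sides of the rows in $I$ do not change. The right-hand side of a row $l$ is constant if $(\RE{N}|d|)_l=0$, and tends to infinity otherwise. Thus all rows in $I$ hold for large $t$, a contradiction.

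If $|J|=|I|$, then $N_{I,J}$ is nonsingular. So $(Ny)_I=h_I$ for some $y$, and $(0,y)$ solves the rows in $I$, again a contradiction.
\end{proof}

Next we eliminate the universal parameters of one column. Let $V\in\R^{r\times q}$. For a set $I$ of rows and a set $S$ of columns with $|S|=|I|+1$, define $\lambda\in\R^q$ by
$$
\lambda_t:=|\det V_{I,S\setminus\{t\}}|\ \text{ for }t\in S,\qquad \lambda_t:=0\ \text{ for }t\notin S.
$$
Let $\Lambda(V)$ be the finite set of these vectors. The empty determinant is $1$, so $\Lambda(V)$ contains the unit vectors. For $\iv{g}\in\IR^r$ and $\gamma\in\R$, we write $V^T\iv{g}\succeq\gamma$ for the system
\begin{align}\label{col}
g_c^TV\lambda+(\RA{g})^T|V\lambda|-(\RE{g})^T|V|\lambda-\gamma e^T\lambda\geq0,\qquad\lambda\in\Lambda(V).
\end{align}
The next lemma is a variant of the facet description of a zonotope. Eliminations of this kind for parametric interval systems appear in \cite{Hla2007,Pop2012}.

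\begin{lemma}\label{lmmCol}
We have $V^T\iv{g}\succeq\gamma$ if and only if there is $g$ with $|g-g_c|\leq\RA{g}$ and $V^Tg-|V|^T\RE{g}\geq\gamma e$.
\end{lemma}

\begin{proof}
The vectors $V^Tg-|V|^T\RE{g}-\gamma e$ with $|g-g_c|\leq\RA{g}$ form a polytope. Its support function $\varphi(\lambda)$ is the left-hand side of \eqref{col}. By separation, the polytope meets the nonnegative orthant if and only if $\varphi(\lambda)\geq0$ for all $\lambda\geq0$. This implies \eqref{col}.

Conversely, $\varphi$ is linear on each pointed cone $\{\lambda\geq0;\ \diag(s)V\lambda\geq0\}$, $s\in\{\pm1\}^r$, so it suffices to test the extreme rays of these cones. Let $\lambda$ generate such a ray and have support $S$. The constraints active at $\lambda$ have rank $q-1$. Hence there is $I$ with $|I|=|S|-1$ such that $V_{I,S}$ has full row rank and $V_{I,S}\lambda_S=0$. By Cramer's rule and $\lambda_S>0$, the vector $\lambda$ is a positive multiple of a member of $\Lambda(V)$.
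\end{proof}

For $J\subseteq J^\exists$, let $U$ be a matrix of unknowns with columns $u_z\in\R^r$, $z\in\{\pm1\}^J$. If $J=\emptyset$, it has one column. For $j\in J$, let $U^{[j]}$ be the matrix with columns $z_ju_z$.

\begin{theorem}\label{thmMain}
The interval system \eqref{sys} is AE solvable if and only if, for each $J\subseteq J^\exists$ with $|J|<r$, no matrix $U$ with nonnegative last $m'$ rows satisfies
\begin{equation}\label{main}
\begin{aligned}
U^T\iv{M}_j&\succeq0,&& j=1,\dots,n,\\
(U^{[j]})^T\iv{N}_j&\succeq0,&& j\in J,\\
(U\mid-U)^T\iv{N}_j&\succeq0,&& j\in\{1,\dots,n'\}\setminus J,\\
(-U)^T\iv{h}&\succeq1.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Different columns of the data vary independently. So, by Lemma~\ref{lmmCol}, $U$ satisfies the stated conditions if and only if there is one $\forall$-realization $(M,N,h)$ for which each column $u=u_z$ satisfies
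\begin{subequations}\label{dual}
\begin{gather}
u_i\geq0\ \ (i>m),\qquad M^Tu\geq(\RE{M})^T|u|,\qquad h^Tu+(\RE{h})^T|u|\leq-1,\label{dualA}\\
|N_j^Tu|+(\RE{N})_j^T|u|\leq0\quad(j\notin J),\label{dualB}\\
z_jN_j^Tu\geq(\RE{N})_j^T|u|\quad(j\in J).\label{dualC}
\end{gather}
\end{subequations}

``Only if.'' Suppose that such $J$, $U$ and $(M,N,h)$ exist. We show that this realization is infeasible. Otherwise some choice of the existential entries gives real data $(M',N',h')$ with a solution $(x,y)$. Take $z=\sgn(y_J)$ and $u=u_z$. By \eqref{dual}, we have $u^TM'x\geq0$, $u^TN'_jy_j\geq0$ for all $j$, and $u^Th'\leq-1$. Thus $u^T(M'x+N'y-h')\geq1$. But this number is nonpositive, since $(x,y)$ is a solution and $u_i\geq0$ for $i>m$.

``If.'' Let $(M,N,h)$ be an infeasible $\forall$-realization, and take $I,J$ from Lemma~\ref{lmmFew}. Then $J\subseteq J^\exists$ and $|J|<r$. The rows $I$ of \eqref{op} contain $|y_j|$ only for $j\in J$. Given $z\in\{\pm1\}^J$, replace these terms by $z_jy_j$ and add the restrictions $z_jy_j\geq0$. The resulting linear system has no solution with $x\geq0$.

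The Farkas lemma gives multipliers $u^+,u^-\geq0$ of its inequalities with $\varepsilon=1$ and $\varepsilon=-1$, which we extend by zeros to $\R^r$. The vector $u_z:=u^+-u^-$ satisfies \eqref{dual} with $u^++u^-$ in place of $|u|$. In \eqref{dualB}, the first term is zero because $y_j$ is free, and the second because the multipliers vanish outside $I$. Since $|u_z|\leq u^++u^-$, the vector $u_z$ satisfies \eqref{dual} itself.
\end{proof}

\begin{example}
The sufficient condition of \cite{Hla2015} fails for the system
$$[-1,1]^\exists\,y\leq-2,\qquad[-1,1]^\forall\,y\leq1$$
considered there. We apply Theorem~\ref{thmMain}. By the last line of \eqref{main}, each column $u\geq0$ of $U$ satisfies $2u_1-u_2\geq1$, so $u_1>0$. For $J=\emptyset$, the third line forces $u_1=0$, which is impossible. For $J=\{1\}$ and $U=(u\mid u')$, the second line with $\lambda=(1,0)$, $(0,1)$ and $(u'_2,u_2)$ gives
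$$u_2\geq u_1,\qquad u_2'\geq u_1',\qquad u_1u_2'+u_1'u_2\leq0.$$
This is impossible as well, so the system is AE solvable.
\end{example}

\subsection{Number of unknowns}

The matrix $U$ has up to $r2^{r-1}$ entries. We now remove the factor $r$, which is needed to match the lower bounds.

\begin{proposition}\label{proPar}
For $0\leq k<r$ there is a finite family, depending only on $r$ and $k$, of integer polynomial maps $\R^{K}\to\R^{r\times2^k}$, where
$$K=(r-k)2^k+2rk\leq2^{r-1}+2r^2,$$
such that Theorem~\ref{thmMain} remains valid if, for $|J|=k$, the matrix $U$ is restricted to the images of these maps.
\end{proposition}

\begin{proof}
For $k=0$ take the identity. Only the ``if'' part needs a proof. Take $(M,N,h)$, $J$ and the vectors $u_z$ constructed there, with $k=|J|\geq1$. Let $G$ and $E$ consist of the columns $J$ of $N$ and $\RE{N}$, respectively. By Lemma~\ref{lmmFew}, $G$ has rank $k$. The conditions \eqref{dualA} and \eqref{dualB} are convex and independent of $z$, so they hold on the convex hull $Q$ of the vectors $u_z$. Therefore $u_z$ may be replaced by any $u\in Q$ with
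\begin{align}\label{tight}
G^Tu=\diag(z)E^T|u|.
\end{align}

Fix $z$ and $\theta\in(0,1)$. For $t\in[-1,1]^J$ put
$$
w(t):=\sum_{\zeta\in\{\pm1\}^J}u_\zeta\prod_{j\in J}\frac{1+\zeta_jt_j}{2}\in Q,\qquad
F(t):=G^Tw(t)-\theta\diag(z)E^T|w(t)|.
$$
If $t_j=\pm1$, then $w(t)$ is a convex combination of vectors $u_\zeta$ with $\zeta_j=t_j$. By \eqref{dualC}, $t_jG_j^Tw(t)\geq E_j^T|w(t)|$, and so $t_jF_j(t)\geq0$. The Poincar\'e--Miranda theorem now gives a zero of $F$. Denote the corresponding point of $Q$ by $u(\theta)$.

Choose a sequence $\theta\to1$ along which $u(\theta)$ has a constant sign vector $s$ and converges. Its limit $u\in Q$ satisfies \eqref{tight}. Along the sequence,
$$H(\theta)u(\theta)=0,\qquad\text{where }H(\theta):=G^T-\theta\diag(z)E^T\diag(s).$$
Since $H(0)$ has rank $k$, so has $H(\theta)$ for all but finitely many $\theta$. Passing to a subsequence, we may assume that one set $R$ of $k$ columns always gives a $k\times k$ minor $\delta(\theta)\neq0$ of largest absolute value. Let $v(\theta)\in\R^{r-k}$ list the entries of $u(\theta)$ outside $R$. By Cramer's rule,
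$$u(\theta)=W(\theta)v(\theta)/\delta(\theta),$$
where each entry of $W(\theta)$ is zero or, up to sign, a $k\times k$ minor of $H(\theta)$.

Let $\nu\in\{0,\dots,k\}$ be the order of vanishing of the polynomial $\delta$ at $1$. The entries of $W$ are bounded by $|\delta|$ along the sequence, so they vanish at $1$ to order at least $\nu$. In the limit we obtain
$$u=W^{(\nu)}(1)\,v\qquad\text{for some }v\in\R^{r-k}.$$
The derivative $W^{(\nu)}(1)$ is a matrix of integer polynomials in $G$ and $E$, determined by $(z,s,R,\nu)$. Take as unknowns the entries of $G$ and $E$ and one vector $v$ for each $z$. Each assignment of a triple $(s,R,\nu)$ to every $z$ then defines one of the required maps. The bound on $K$ follows from $r-k\leq2^{r-k-1}$.
\end{proof}

Fix the dimensions and the quantifiers in \eqref{sys}. By a \emph{description with $K$ unknowns} we mean a Boolean combination of sign conditions on finitely many real polynomials in the data and in $\omega\in\R^K$, which holds for some $\omega$ exactly when \eqref{sys} is not AE solvable. Its \emph{size} is the sum of the degrees of the distinct polynomials used.

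\begin{corollary}\label{corUp}
Systems with $r$ constraints have descriptions with $2^{r-1}+2r^2$ unknowns and size $O_r(n+n'+1)$. Their AE solvability is decidable in time $O_r(\ell^{\,c_02^r})$, where $c_0$ is an absolute constant.
\end{corollary}

\begin{proof}
Substitute the maps of Proposition~\ref{proPar} into Theorem~\ref{thmMain} and resolve the absolute values by cases. The condition on a column of the data depends on $J$ only through $|J|$ and the position, if any, of that column in $J$. So each column contributes $O_r(1)$ polynomials of degree $O_r(1)$.

There are at most $(n'+1)^{r-1}$ sets $J$. To each we apply Renegar's algorithm \cite{Ren1992}, which decides an existential sentence with $K$ unknowns and $s$ polynomials of degree at most $d\geq2$ in time polynomial in its length and in $(sd)^K$.
\end{proof}

\subsection{Special cases}\label{ssSpecial}

If $J^\exists=\emptyset$, then $U$ is a single vector $u$, and \eqref{main} becomes
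$$
M_c^Tu\geq(\RE{M}-\RA{M})^T|u|,\quad
|N_c^Tu|\leq(\RA{N})^T|u|,\quad
h_c^Tu+(\RE{h}-\RA{h})^T|u|\leq-1.
$$
Fixing the signs of $u_1,\dots,u_m$ gives $2^m$ linear systems. This is a dual form of Theorem~\ref{thmHla}.

\begin{corollary}
AE solvability is decidable in polynomial time if the number of constraints is fixed, and also if the number of variables is fixed.
\end{corollary}

\begin{proof}
The first case is Corollary~\ref{corUp}. For the second, each row of \eqref{op} defines a convex subset of each orthant. By Helly's theorem, an infeasible realization has an infeasible subsystem with at most $2^{n'}(n+n'+1)$ rows. It suffices to test the polynomially many subsystems of this size.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds}\label{sLow}

\subsection{Constructions}

A \emph{positive formula} $\Psi$ is built from non-strict linear inequalities by $\wedge$ and $\vee$. We write $|\Psi|$ for the number of inequalities in it. Linear equations, and conditions such as $|w|\geq1$, are positive formulas.

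\begin{lemma}\label{lmmForm}
A positive formula $\Psi$ can be replaced by $O(|\Psi|)$ interval constraints with $O(|\Psi|)$ new variables, so that $\Psi$ holds exactly when the constraints hold for some values of the new variables and of the intervals. All nondegenerate intervals are existential. They can be placed all in $\iv{D}$, or all in $\iv{B}$.
\end{lemma}

\begin{proof}
Assign a free variable $t$ to each subformula. For an inequality $f\geq0$, require $t\leq f$. For a conjunction of subformulas with variables $t_1,t_2$, require $t\leq t_1$ and $t\leq t_2$. For their disjunction, require
$$d=t_1-t_2,\qquad t\leq t_2+[0,1]^\exists\,d,$$
which is satisfiable exactly when $t\leq\max(t_1,t_2)$. By induction, $t\geq0$ is attainable exactly when the subformula is true. Require $t\geq0$ for $\Psi$ itself. Slack variables move the intervals from $\iv{D}$ to $\iv{B}$.
\end{proof}

The next lemma addresses $2^k$ groups of universal parameters by about $k$ constraints. The use of a Gray code to select two consecutive indices is borrowed from Vielma and Nemhauser \cite{VieNem2011}.

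\begin{lemma}\label{lmmChain}
Let $k\geq1$, $L=2^k$ and $\iv{p}_0,\dots,\iv{p}_L\in\IR^3$. Let $\Psi(v,w,v',w',\eta)$ be a positive formula, where $v,w,v',w'\in\R^3$. There is an interval system with $k+O(|\Psi|)$ constraints and $O(L+|\Psi|)+\dim\eta$ variables, whose universal parameters are the entries of the $\iv{p}_l$, and such that a realization $(p_0,\dots,p_L)$ is feasible if and only if
$$\Psi\big(v,\diag(p_l)v,v',\diag(p_{l+1})v',\eta\big)$$
holds for some $l\in\{0,\dots,L-1\}$ and $v,v',\eta\geq0$.
\end{lemma}

\begin{proof}
List $\{\pm1\}^k$ as $g_1,\dots,g_L$ so that consecutive vectors differ in one entry. Put $f_0:=g_1$, $f_L:=g_L$, and $f_l:=\frac12(g_l+g_{l+1})$ for $0<l<L$. Then $g_t^Tf_l\leq\|f_l\|_1$, with equality exactly for $l\in\{t-1,t\}$.

For $l=0,\dots,L$ take nonnegative variables $x_l\in\R^3$ and $\xi_l\in\R$, and abbreviate $X_l:=\xi_l+e^Tx_l$. With free $y\in\R^k$, impose the $k+1$ constraints
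$$
y=\sum_lX_lf_l,\qquad\sum_l\|f_l\|_1X_l\leq\sum_{j=1}^k[-1,1]^\exists\,y_j.
$$
The largest value of the last sum is $\max_tg_t^Ty=\max_t\sum_lX_l\,g_t^Tf_l$. So the constraints are satisfiable exactly when all indices with $X_l>0$ lie in a pair of consecutive indices.

For each residue $\alpha$ modulo $3$, introduce vectors $v_\alpha,w_\alpha$ by the equations
$$
v_\alpha=\sum_{l\equiv\alpha}x_l,\qquad w_\alpha=\sum_{l\equiv\alpha}\diag(\iv{p}_l)x_l.
$$
Every universal interval occurs once. Finally, use Lemma~\ref{lmmForm} to impose
$$
\bigvee_\alpha\Big(\sum_{l\equiv\alpha}\xi_l\geq1\ \wedge\sum_{l\equiv\alpha+1}\xi_l\geq1\ \wedge\ \Psi(v_\alpha,w_\alpha,v_{\alpha+1},w_{\alpha+1},\eta)\Big).
$$
If the term for $\alpha$ holds in a solution, then the support of $X$ is $\{l,l+1\}$ with $l\equiv\alpha$. Thus the asserted condition holds with $v=x_l$ and $v'=x_{l+1}$. Conversely, take $x_l=v$, $x_{l+1}=v'$, $\xi_l=\xi_{l+1}=1$, and zero for the other indices.
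\end{proof}

\begin{example}[repeated squaring]\label{exPow}
Let $\sigma,\tau\in(0,1)$. Put $\iv{p}_0=(\tau,1,0)$, $\iv{p}_L=(\sigma,\sigma,0)$, and $\iv{p}_l=([0,1],[0,1],0)$ for $0<l<L$. Let $\Psi$ be
$$
v_1=v_1'=v_2'=1\ \wedge\ v_2=w_1\ \wedge\ (w_2\leq w_1'\ \vee\ w_2\leq w_2').
$$
By Lemma~\ref{lmmChain}, a realization is infeasible exactly when
$$\max(p_{l+1,1},p_{l+1,2})<p_{l,1}p_{l,2},\qquad l=0,\dots,L-1.$$
By induction, these inequalities imply $\sigma<\tau^{2^{L-1}}$. Conversely, if $\sigma<\tau^{2^{L-1}}$, they hold for $p_{l,1}=p_{l,2}:=\theta p_{l-1,1}p_{l-1,2}$, $0<l<L$, with $\theta<1$ close to $1$. So the system is AE solvable if and only if $\sigma\geq\tau^{2^{L-1}}$.
\end{example}

\begin{example}[sums]\label{exSum}
Let $S_0,\dots,S_{L-1}$ be nonempty finite sets of nonnegative integers with $\max S_l<\min S_{l+1}$. Let $s_1<\dots<s_q$ be the elements of their union, and let $\tau\in\R$. Put $\iv{p}_L=(0,0,\tau)$ and, for $l<L$,
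$$
\iv{p}_l=(\iv{t}_l,\iv{t}_l,\iv{c}_l),\qquad\iv{t}_l=[\min S_l,\max S_l],\qquad\iv{c}_l=[0,ls_q].
$$
With $\eta\in\R^{q-1}$, let $\Psi$ be the disjunction of the three conditions
\begin{enumerate}[(a)]
\item $v_1=v_2$ and $|w_1-w_2|\geq1$;
\item $v_1=v_3=v_3'$ and $|w_3'-w_3-w_1|\geq1$;
\item $v_1=\sum_i\eta_i$, \ $v_2=\sum_i(s_i+s_{i+1})\eta_i-w_1$, \ and $w_2\geq1+\sum_is_is_{i+1}\eta_i$.
\end{enumerate}
For a given $l$, (a) is unsatisfiable exactly when $p_{l,1}=p_{l,2}$, and (b) exactly when $p_{l+1,3}=p_{l,3}+p_{l,1}$. If $p_{l,1}=p_{l,2}=t$, the inequality in (c) reads
$$\sum_i(t-s_i)(s_{i+1}-t)\eta_i\geq1.$$
It requires $s_i<t<s_{i+1}$ for some $i$. In that case a single large $\eta_i$ satisfies it, and gives $v_2\geq0$. Since $t\in\iv{t}_l$, condition (c) is therefore unsatisfiable exactly when $t\in S_l$.

Thus the infeasible realizations correspond to choices of one element from each $S_l$ with total $\tau$, the entries $p_{l,3}$ being the partial sums. The system fails to be AE solvable if and only if $\tau\in S_0+\dots+S_{L-1}$.
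\end{example}

\subsection{Optimality of the description}

The exponential time hypothesis (ETH) asserts that, for some $\epsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\epsilon\nu})$. It is used only in part (ii) below.

\begin{theorem}\label{thmLow}
There is $c>0$ such that the following hold for all sufficiently large $r$.
\begin{enumerate}[(i)]
\item Suppose that all systems with $r$ constraints have descriptions with $K$ unknowns and size $O_r((n+n')^\gamma)$, where $K$ and $\gamma$ do not depend on $n,n'$. Then $\gamma(K+1)\geq c2^r$.
\item Under ETH, AE solvability of systems with $r$ constraints cannot be decided in time $O_r(\ell^{\,c2^r})$.
\item Suppose that, for all dimensions and quantifiers with $r$ constraints and at most $2^r$ variables, AE solvability is a Boolean combination of finitely many statements ``$Gv\leq g$ is solvable''. If each $G$ has at most $q$ columns, and the entries of $G$ and $g$ are polynomials of degree at most $d$ in the data, then $(q+1)d\geq2^{c2^r}$.
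\end{enumerate}
\end{theorem}

\begin{proof}
In both examples $|\Psi|$ is bounded. So there is a constant $r_0$ such that both have at most $k+r_0$ constraints, and Example~\ref{exPow} has at most $2^{k+r_0}$ variables. Take $k=r-r_0$, so that $L=2^{r-r_0}$, and pad the systems with constraints $0\leq0$.

(i) In Example~\ref{exSum} take $S_l=\{l\nu^L+i\nu^l;\ 0\leq i<\nu\}$. The system has $O_r(\nu)$ variables, and it fails to be AE solvable for exactly $\nu^L$ values of $\tau$. Fix all the other data. The description then defines a set of points $(\tau,\omega)\in\R^{K+1}$ with at least $\nu^L$ connected components. A set in $\R^{K+1}$ defined by sign conditions on $s$ polynomials of degree at most $d\geq2$ has at most $(sd)^{O(K+1)}$ components \cite[Chapter~7]{BPR2006}. Letting $\nu\to\infty$ gives $L=O(\gamma(K+1))$, with an absolute constant.

(ii) We use the familiar splitting into groups; cf.\ \cite{PatWil2010}. By the sparsification lemma \cite{IPZ2001} and the textbook reduction from 3-SAT, ETH gives $\epsilon>0$ such that Subset Sum for $\nu$ positive integers of $O(\nu)$ bits cannot be solved in time $O(2^{\epsilon\nu})$. Take an instance with target $\beta$, and let $H$ be one plus the sum of its numbers. Split the numbers into $L$ groups of size at most $\lceil\nu/L\rceil$. Let $S_l$ consist of the subset sums of the $l$th group, increased by $lH$, and put $\tau=\beta+HL(L-1)/2$.

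The system of Example~\ref{exSum} fails to be AE solvable exactly when the instance is positive. For fixed $r$ it is built in time $2^{\nu/L}\nu^{O(1)}$. An algorithm as in (ii) would therefore solve the instance in time $(2^{\nu/L}+2^{c2^{r_0}\nu})\nu^{O_r(1)}$. This is impossible if $c2^{r_0}<\epsilon$ and $1/L<\epsilon$.

(iii) By the Farkas lemma, $Gv\leq g$ is unsolvable exactly when some minimal linearly dependent set of rows of $G$ has a positive dependency $\lambda$ with $g^T\lambda<0$. By Cramer's rule, this is determined by the signs of the minors of $(G\mid g)$. On the data of Example~\ref{exPow}, these minors are polynomials in $(\sigma,\tau)$ of degree at most $(q+1)d$.

AE solvability is not locally constant at any point of the curve $\sigma=\tau^{2^{L-1}}$, $0<\tau<1$. So at each such point some minor vanishes that is not the zero polynomial. One of these finitely many minors vanishes at infinitely many points of the curve, and is therefore divisible by $\sigma-\tau^{2^{L-1}}$. Hence $(q+1)d\geq2^{L-1}$.
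\end{proof}

Parts (i) and (ii) match Corollary~\ref{corUp}, where $\gamma=1$, up to constant factors in the number of unknowns and in the exponent. Part (iii) should be compared with Theorem~\ref{thmHla}, where $d=1$ and $q=n+2n'$. Without the assumption $J^\exists=\emptyset$, some of the linear systems must have exponentially many variables, however many systems are allowed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Complexity}\label{sCompl}

We now let $r$ vary. A \emph{type} is a subset of the twelve symbols $A^\forall,A^\exists,\dots,b^\forall,b^\exists$. A system is of that type if the radii corresponding to all other symbols vanish.

The hardest types need a class that combines a real quantifier with a Boolean (or digital \cite{CucMat1996}) one. A \emph{skew program} in variables $p,z$ is a sequence of polynomials $v_0=1,v_1,\dots$ in which each $v_t$ is $v_i\pm v_j$, $p_lv_i$ or $z_lv_i$, with $i,j<t$. It computes its last term. Explicitly written integer polynomials, and determinants of matrices of such polynomials, can be converted to skew programs in polynomial time \cite{MahVin1997,MalPor2008}. We denote by $\RB$ the class of problems that are polynomial-time many-one reducible to the truth of sentences
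\begin{align}\label{sent}
\forall p\in\R^d\ \ \exists z\in\{0,1\}^{d'}:\ \Phi(p,z),
\end{align}
where $\Phi$ is a Boolean formula in sign conditions on polynomials given by skew programs. In terms of the real hierarchy \cite{SchSte2022},
$$\Pi_2^p\cup\forall\R\ \subseteq\ \RB\ \subseteq\ \forall\exists\R.$$
For the first inclusion, read $p_l>0$ as a truth value, or omit $z$. For the second, quantify the terms of the programs existentially.

\begin{table}[ht]
\renewcommand\arraystretch{1.2}
\caption{Complexity of AE solvability for all types.\label{tab}}
\begin{center}
\begin{tabular}{@{}cll@{}}
\toprule
contains $B^\exists$ or $D^\exists$ & universal symbols in the type & complexity\\
\midrule
no & none of $A^\forall,B^\forall,a^\forall$ & polynomial\\
no & some of $A^\forall,B^\forall,a^\forall$ & coNP-complete\\
yes & none of $A^\forall,B^\forall,D^\forall,a^\forall$ & NP-complete\\
yes & $a^\forall$, but none of $A^\forall,B^\forall,D^\forall$ & $\Pi_2^p$-complete\\
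yes & some of $A^\forall,B^\forall,D^\forall$ & $\RB$-complete\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The first three rows of Table~\ref{tab} are essentially known \cite{Fie2006,Hla2015}. We include short proofs so that every type is covered.

\begin{theorem}\label{thmCompl}
For each type, AE solvability has the complexity given in Table~\ref{tab}. In particular, the general problem is $\RB$-complete, and so both $\Pi_2^p$-hard and $\forall\R$-hard.
\end{theorem}

\begin{proof}
\emph{Rows 1 and 2.} Membership follows from Theorem~\ref{thmHla}, whose systems do not depend on $s$ in row~1. For hardness, take a DNF formula. Its consistent terms define faces $F_t$ of the cube $[-1,1]^d$, and it is a tautology exactly when their convex hull is the whole cube. As in \cite{Bal1998}, a point $a$ lies in this hull exactly when
$$\textstyle\sum_ty^t=a,\qquad\sum_t\mu_t=1,\qquad y^t\in\mu_tF_t,\quad\mu_t\geq0$$
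is solvable, and these conditions are linear. Let $a$ range universally over the cube. To move these intervals to $\iv{A}$ or $\iv{B}$, multiply $a$ by a new nonnegative or free variable that is required to equal $1$.

\emph{Rows 3 and 4.} Since $x\geq0$, the universal entries of $\iv{C}$ can be fixed at their upper endpoints and those of $\iv{b}$ at their lower endpoints. In row~3 a single system \eqref{op} remains, and an orthant serves as a certificate. In row~4 we obtain a $\forall\exists$ sentence of linear real arithmetic. Deciding such sentences is in $\Pi_2^p$ \cite{Son1985}.

For hardness, take a Boolean sentence $\forall X\,\exists Y\,\phi$ with $\phi$ in CNF. Impose $y_i=[-1,1]^\forall$. Replace the literals $X_i,\neg X_i,Y_j,\neg Y_j$ by $y_i\geq0$, $y_i\leq0$, $y'_j\geq1$, $y'_j\leq-1$, and apply Lemma~\ref{lmmForm}. A value $y_i=0$ satisfies both literals of $X_i$ and so only helps feasibility. Hence the system is AE solvable exactly when the sentence is true. Omitting $X$ gives row~3.

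\emph{Row 5, membership.} Let $p$ list the universal parameters. For a sign vector $s$, substitute $y=\diag(s)y'$ with $y'\geq0$ into \eqref{op}, and add slack variables. We obtain a system $Gv=g$, $v\geq0$, where $G$ has full row rank. If it is solvable, it has a basic solution. So it is solvable if and only if, for some $0/1$ matrix $E$, the matrix $GE$ is square and nonsingular and $(GE)^{-1}g\geq0$. By Cramer's rule, this is a condition on the signs of determinants. Let $z$ encode $s$ and $E$, and let $\Phi$ say that this condition holds or that $p$ lies outside its box. After clearing denominators, we have a sentence \eqref{sent}.

\emph{Row 5, hardness.} We transform \eqref{sent} in four steps.

Step 1: a bounded domain. Substitute $p_l=(p_l'-p_l'')/p_0$ with $p_l',p_l''\in[0,1]$ and $p_0\in(0,1]$. Every real vector arises in this way. The polynomials $p_0^tv_t$ have the same signs as the $v_t$, and they are computed by a skew program of quadratic length. After adding the disjunct $p_0\leq0$, we may assume that all universal variables range over $[0,1]$.

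Step 2: monotonicity. Rewrite $\Phi$ without negations, with atoms $f>0$ and $f\geq0$. Starting from $1=2-1$, carry each term of a program as a difference of two terms computed without subtraction. The atoms become $g>h$ and $g\geq h$, where $g$ and $h$ have subtraction-free skew programs. Give each side of each occurrence of an atom its own copy of its program.

Step 3: independent parameters. In each multiplication by some $p_l$, replace $p_l$ by a new universal variable $q_\kappa\in[0,1]$. Call the result $\Phi'$. The sentence is equivalent to
\begin{align}\label{copies}
\forall q\ \exists z:\quad\Phi'(q,z)\ \vee\ \bigvee(q_\kappa>q_{\kappa'}),
\end{align}
where the last disjunction runs over ordered pairs of distinct copies of the same variable. Regard $q_\kappa>q_{\kappa'}$ as an atom with two one-step programs. Each of the displayed disjuncts uses every $q_\kappa$ at most once.

Step 4: the interval system. For each $\kappa$, take free variables $\alpha_\kappa,\beta_\kappa$ and the constraint
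\begin{align}\label{mult}
\beta_\kappa\leq[0,1]^\forall\,\alpha_\kappa,
\end{align}
whose parameter is $q_\kappa$. To simulate a program from a starting value $\mu$, take new free variables $\tilde v_t$, require $\tilde v_0=\mu$, and translate its steps as follows:
\begin{align*}
v_t=v_i+v_j:&\quad\tilde v_t=\tilde v_i+\tilde v_j,\\
v_t=z_lv_i:&\quad(z_l=0\wedge\tilde v_t=0)\vee(z_l=1\wedge\tilde v_t=\tilde v_i),\\
v_t=q_\kappa v_i:&\quad\alpha_\kappa=\tilde v_i\ \wedge\ \tilde v_t=\beta_\kappa.
\end{align*}
Since $q\geq0$, induction gives $\tilde v_t\leq\mu v_t(q,z)$ for every real $\mu$. Equality is attainable throughout.

Replace an atom $g\geq h$ by the simulations of $g$ from $1$ and of $h$ from $-1$, together with the condition that their outputs have a nonnegative sum. For an atom $g>h$, start instead from $\mu$ and $-\mu$, with a new variable $\mu\geq0$, and require the sum to be at least $1$. Adding the conditions $z_l=0\vee z_l=1$ turns the formula in \eqref{copies} into a positive formula $\Psi$. Our system consists of \eqref{mult} and the constraints that Lemma~\ref{lmmForm} gives for $\Psi$.

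Suppose that the realization $q$ is feasible. By the bound on $\tilde v_t$, every atom whose replacement holds is true. As there are no negations, the formula in \eqref{copies} holds. Conversely, suppose that it holds for some $z$, and choose a true disjunct. Its true atoms use disjoint sets of indices $\kappa$, so all of them can be simulated with equality. Setting the unused $\alpha_\kappa,\beta_\kappa$ to zero shows that $q$ is feasible.

Thus the system is AE solvable exactly when \eqref{sent} is true. This proves hardness for $D^\forall$ combined with either $B^\exists$ or $D^\exists$. For $B^\forall$, add a slack variable to \eqref{mult}. For $A^\forall$, replace \eqref{mult} by $\beta'_\kappa=[0,1]^\forall\alpha'_\kappa$ with $\alpha'_\kappa\geq0$, and add to $\Psi$ the condition
\[
(\alpha_\kappa=\alpha'_\kappa\wedge\beta_\kappa\leq\beta'_\kappa)\ \vee\ (\alpha_\kappa=-\alpha'_\kappa\wedge\beta_\kappa\leq-\beta'_\kappa).\qedhere
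\]
\end{proof}

Mixed constraints are not needed for hardness. Real equations and sign restrictions can be written as real inequalities. Conversely, $t\geq0$ is expressed by the equations $t'=t+1$ and $t-1=[-1,1]^\exists\,t'$. We therefore have the following special cases.
\begin{itemize}
\item AE solvability is $\RB$-complete for systems $\iv{D}y\leq b$, and also for systems $\iv{B}y=a$.
\item It is $\Pi_2^p$-complete to decide whether every $a\in\iv{a}$ admits $B\in\iv{B}$ with $By=a$ solvable. This controllable case is not covered by Theorem~\ref{thmHla}.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Theorem~\ref{thmMain} gives the complete characterization of AE solvability asked for in \cite{Hla2015}. The condition is nonlinear, and its number of unknowns is exponential in the number of constraints. Both features are unavoidable in the sense of Theorem~\ref{thmLow}. We have not determined the best constant in the exponent $\Theta(2^r)$, nor whether $\RB$ coincides with a previously studied class.

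\end{document}
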